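# Minimax Rates in a Reduced Rank Joint Model for Multiple Biomarkers and an Event Time: With Applications to the Design of Off-Schedule Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-up studies often assay several biomarkers at a few protocol visits, while the clinical event can occur at any time. Li et al. (2021) link such biomarkers to a Cox model through a shared Gaussian process of rank $k$. They prove root-$n$ asymptotics for a fixed spline basis and leave a data-driven basis open. We determine the accuracy attainable for the association parameter when the curves are only known to have Hölder smoothness $s\ge1$. We assume $J\ge2$ biomarkers with independent errors, no other covariates, a smooth baseline hazard, smooth independent censoring, and $m$ fixed visits starting at baseline, with a nondegenerate latent covariance at the first $\min(k,m)$ of them. The minimax mean squared error is then of order $\rho^2=n^{-2s/(2s+1)}$, however large $J$ is. Now let $N$ subjects receive one extra visit each, planned without reference to their data. Under the best such design the rate is $\min\{\rho^2,\ n^{-1}+(NJ)^{-1}+\rho^2/N\}$ if $k\le m$, and $\min\{\rho^2,\ (NJ)^{-1}+(n^2N)^{-1/3}\}$ if $k>m$. Root-$n$ accuracy thus takes of order $n/J+n^{1/(2s+1)}$ extra visits in the first case and of order $n$ in the second. If the visit times are not randomized, the first requirement becomes $n/J+n^{1/(2s)}$.

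**Keywords:** Joint model; Minimax lower bound; Reduced rank functional principal components; Scheduled visits; Study design

## 1 Introduction

In many clinical cohorts the biomarkers are collected on a timetable set by the protocol. In the lung transplant study analyzed by Li et al. (2021), for instance, most chemokine samples were taken about 1, 3, 6 and 12 months after surgery, whereas allograft dysfunction could develop at any point of follow-up. The hazard ratio for the current biomarker level must therefore be learned mostly from events at times when few patients, or none, were measured. Investigators who want a better estimate can assay more biomarkers from each sample or ask some patients to attend an additional visit. It is useful to know what each option can achieve.

Joint models bridge the gaps between visits with a latent trajectory (Wulfsohn and Tsiatis, 1997). When the trajectory has a specified form, Zeng and Cai (2005) proved that maximum likelihood is root-$n$ consistent and efficient. Yao (2007) estimated the form from the data, using the reduced rank principal components of James, Hastie and Sugar (2000). Li et al. (2021) let several biomarkers share one such trajectory. They proved asymptotic normality with the spline knots held fixed, and named that restriction as a limitation of their theory. Later principal component joint models include Volkmann, Umlauf and Greven (2023) and Chen et al. (2025).

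Visit timing has been studied in related problems. Cao et al. (2015) gave kernel estimators for Cox regression with irregularly observed covariates, with rates slower than root-$n$. Cai and Yuan (2011) showed that common and independent observation times give different minimax rates for a mean curve. Rizopoulos et al. (2016) chose a patient's next visit from a fitted joint model. To our knowledge, no minimax rate has been published for the association parameter with unknown principal component curves.

Our aim is to find how much of the root-$n$ theory of Li et al. survives when their fixed spline space is replaced by a Hölder class. We obtain matching lower and upper bounds under conditions (C1)–(C3) below, for designs planned without reference to the data.

- With a fixed schedule, no estimator is uniformly root-$n$ consistent, whatever the number of biomarkers. This covers every rule for selecting knots.
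- If the rank is at most the number of scheduled visits and the number of biomarkers grows, one extra visit for a vanishing fraction of subjects restores the root-$n$ rate. With enough biomarkers, randomizing the times reduces the number of visits needed by a power of $n$.
- If the rank is larger, one extra visit for a vanishing fraction of subjects never suffices.

Several of our tools are borrowed. One biomarker serves as an instrument for the others, in the manner of the nonparametric corrections of Huang and Wang (2000) and Song and Wang (2014). The gain from randomization has the same origin as in randomized quadrature (Bakhvalov, 1959). We also use undersmoothing (Goldstein and Messer, 1992), coupled differences as in multilevel Monte Carlo (Giles, 2008), and Le Cam's testing method (Tsybakov, 2009, Chapter 2).

Section 2.1 sets out the model, and Sections 2.2–2.4 give the estimators and theorems. Section 3 draws the consequences for study design, and Section 4 discusses limitations. All proofs are in the Appendix.

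## 2 MODEL, ESTIMATION METHODS AND RATES

### 2.1 The Joint Model

For independent subjects $i=1,\dots,n$, biomarkers $j=1,\dots,J$ with $J\ge2$, and times $t\in[0,1]$, let
$$Y_{ij}(t)=\beta_jX_i(t)+e_{ij}(t),\qquad \beta_1=1, \tag{1}$$
$$X_i(t)=\mu(t)+f(t)^\top\alpha_i,\qquad \alpha_i\sim N(0,I_k). \tag{2}$$
Given $\alpha_i$, the event time $T_i$ has hazard
$$\lambda(t)\exp\{\gamma X_i(t)\}. \tag{3}$$
The errors are $N(0,\sigma_j^2)$, independent across biomarkers and visits and independent of $(\alpha_i,T_i)$. This is the model of Li et al. without covariates. They take $\mu$ and $f$ from a fixed spline space, with $f(t)=D^{1/2}\Theta^\top b(t)$ in their notation.

The censoring time $T_i^c\le1$ is independent of everything else, and $G(t)=P(T_i^c\ge t)$. We observe $\tilde T_i=\min(T_i,T_i^c)$ and $\Delta_i=1\{T_i\le T_i^c\}$, and write $R_i(t)=1\{\tilde T_i\ge t\}$. A visit planned at time $t$ yields all $J$ biomarkers if $R_i(t)=1$ and none otherwise. Every subject has planned visits on the fixed schedule
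$$\mathcal S=\{t_1,\dots,t_m\},\qquad 0=t_1<\dots<t_m<1.$$

Fix $s\ge1$ and put $\ell=\lceil s\rceil-1$. The Hölder norm $\|u\|_s$ is the sum of the supremum norms of $u,\dots,u^{(\ell)}$ and the $(s-\ell)$-Hölder constant of $u^{(\ell)}$. Let $\mathcal P$ consist of the models satisfying the following conditions.

**(C1)** The functions $\mu$, $\lambda$, $G$ and the components of $f$ have Hölder norm at most $L$, and $\lambda,G\ge1/L$.

**(C2)** $|\gamma|\le L$, and all $\beta_j$ and $\sigma_j$ lie in $[1/L,L]$.

**(C3)** The covariance matrix of $X_i$ at the first $\min(k,m)$ scheduled times has all eigenvalues at least $1/L$.

All the model parameters are unknown. The constant $L$ is fixed and sufficiently large in terms of $k$, $s$ and $\mathcal S$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $(k,s,L,\mathcal S)$. They never depend on $n$, $N$ or $J$.

A *design of size $N$* plans one extra visit for each of at most $N$ subjects. The subjects and times may be random, with any known joint law, but are independent of all the variables above. Define
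$$r(n,N,J)=\inf_{\text{designs of size }N}\ \inf_{\hat\gamma}\ \sup_{\mathcal P}E(\hat\gamma-\gamma)^2,$$
and let $r_0(n,N,J)$ be the same quantity for nonrandom designs. Put
$$h_0=n^{-1/(2s+1)},\qquad \rho=h_0^s=(nh_0)^{-1/2}.$$

### 2.2 Estimation from Scheduled Visits

We drop the subject index and split the biomarkers into an instrument and an average:
$$U(t)=Y_J(t),\qquad W(t)=\frac1{J-1}\sum_{j<J}Y_j(t).$$
Let $b$ be the mean of $\beta_1,\dots,\beta_{J-1}$, and put $\bar X=bX$, $\beta=\beta_J/b$ and $\theta=\gamma/b$. Then $W$ measures $\bar X$ with error variance $\sigma^2\le C/J$, and $U$ measures $\beta\bar X$ with an independent error. The hazard is $\lambda e^{\theta\bar X}$.

Throughout, an estimated denominator is truncated from below at a known positive lower bound for its target. Since
$$b=\operatorname{Cov}\{U(0),W(0)\}/\operatorname{Cov}\{U(0),Y_1(0)\},$$
sample covariances give an estimator $\hat b\in[1/L,L]$ with mean squared error at most $C/n$. We always take $\hat\gamma=\hat b\hat\theta$. As $\hat\gamma-\gamma=\hat b(\hat\theta-\theta)+\theta(\hat b-b)$, it suffices to estimate $\theta$.

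Let $Z$ be either $1$ or a scheduled measurement $U(t_l)$. The $Z$-weighted density of the observed events is
$$p_Z(t)=\lambda(t)E\{ZR(t)e^{\theta\bar X(t)}\}.$$
Choose a bounded kernel $K$ supported on $[0,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j\le\ell$. Call the subjects without an extra visit the *main sample*, and write $\mathbb P_n$ for their average. Set
$$\hat p_{Z,h}(t)=\mathbb P_n\big[Z\Delta\,h^{-1}K\{(\tilde T-t)/h\}\big]. \tag{4}$$
For $t\ge t_l$ this uses only observed values. Our first estimator is
$$\tilde\theta=\frac{\hat p_{U(0),h_0}(0)/\hat p_{1,h_0}(0)-\mathbb P_nU(0)}{\widehat{\operatorname{Cov}}\{U(0),W(0)\}}. \tag{5}$$

**Theorem 1.** *Under (C1)–(C3), for every rank $k$ and all $J\ge2$,*
$$r(n,0,J)\asymp n^{-2s/(2s+1)}.$$
*The rate is attained by $\hat b\tilde\theta$.*

The reason for the slow rate is that events inform us about $\gamma f(t)$, while biomarkers inform us about $f(t_l)$. Separating $\gamma$ from $f$ requires the value of $\gamma f$ at a point. The same effect occurs within spline models.

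**Proposition 1.** *Let $N=0$. Take a model in $\mathcal P$ with $\gamma\ne0$ whose curves $\mu,f$ are cubic splines on $q\ge q_0(\mathcal S)$ equal subintervals. For all large $n$ there is a second model such that every estimator of $\gamma$ has mean squared error at least $cq/n$ at one of the two. The second model differs only in $\gamma$ and the spline coefficients, by $O(n^{-1/2})$ as $n\to\infty$.*

### 2.3 Estimation with Extra Visits When $k\le m$

In describing estimators we assume $2\le N\le n/2$; Section A.3 explains why this suffices. Let $\mathbf X,\mathbf U,\mathbf W$ collect the values of $\bar X,U,W$ at $t_1,\dots,t_k$. By (C3), the vector $\mathbf X$ determines the trajectory:
$$\bar X(t)=A_0(t)+A(t)^\top\mathbf X,$$
where $A$ is unknown, bounded and Lipschitz. Put $g=\theta A$. We estimate $g$ from the events and compare it with the information on $A$ from the extra visits. Both steps take place on $I=[t_k,t_k+w_0]$, for a small constant $w_0\le(1-t_k)/2$.

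For $x\in\mathbb R^k$ define
$$q_Z(t,x)=E\{ZR(t)e^{x^\top\mathbf W}\},\qquad H(t,x)=p_{\mathbf U}(t)q_1(t,x)-p_1(t)q_{\mathbf U}(t,x). \tag{6}$$
Form $\hat H_h$ from (4) and main sample averages $\hat q_Z$. Let $\mathcal B$ be a closed ball about zero whose radius exceeds $1+\sup_t|g(t)|$ throughout $\mathcal P$. Let $\hat g_h(t)$ be a measurable minimizer of $|\hat H_h(t,\cdot)|$ over $\mathcal B$, and put $\tilde g=\hat g_{h_0}$.

The extra visits go to $M=\lfloor N/2\rfloor$ pairs of subjects. Both members of pair $a$ are called at the same time $V_a$, so that $A_0(V_a)$ cancels from their difference. We consider two designs.

- *Randomized:* the $V_a$ are independent with the uniform law $\omega$ on $I$, and $h=n^{-1/(2s)}$.
- *Nonrandom:* $V_a=t_k+aw_0/M$, the law $\omega$ is uniform on these points, and $h=\max\{n^{-1/(2s)},(nN)^{-1/(2s+1)}\}$.

Use a prime for the second member of a pair, and let
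$$\zeta_a=\tfrac12R_a(V_a)R_a'(V_a)\{U_a(t_k)-U_a'(t_k)\},$$
$$d(t)=E\{R(t)\}\,E\{R(t)U(t_k)\mathbf W\}-E\{R(t)U(t_k)\}\,E\{R(t)\mathbf W\}.$$
With $\hat d$ the main sample version of $d$, compute
$$\hat D=\frac1M\sum_a\zeta_a\{W_a(V_a)-W_a'(V_a)\},$$
$$\hat F=\frac1M\sum_a\zeta_a\,\tilde g(V_a)^\top(\mathbf W_a-\mathbf W_a')+\int\hat d^\top(\hat g_h-\tilde g)\,d\omega.$$
For a small constant $c_*>0$, put $\hat D_+=\max(\hat D,c_*)$ and
$$\hat\theta=\tilde\theta+(\hat F-\tilde\theta\hat D)/\hat D_+. \tag{7}$$

**Theorem 2.** *Under (C1)–(C3), if $k\le m$, then for $1\le N\le n$ and $J\ge2$,*
$$r(n,N,J)\asymp\min\Big\{\rho^2,\ \frac1n+\frac1{NJ}+\frac{\rho^2}{N}\Big\},$$
$$r_0(n,N,J)\asymp\min\Big\{\rho^2,\ \frac1n+\frac1{NJ}+(nN)^{-2s/(2s+1)}\Big\}.$$

### 2.4 Estimation with Extra Visits When $k>m$

Part of each trajectory can now remain unknown even after error-free scheduled visits. That part is small near a scheduled time, so we place the extra visits close to baseline. For a small constant $w_0\le1/2$, let
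$$w=w_0(N/n)^{1/3},\qquad M=\lfloor\sqrt N\rfloor,\qquad h=w/M.$$
Call $M$ subjects at each time $V_a=ah$, $a=1,\dots,M$. For $Z\in\{1,U(0)\}$ and real $x$, define
$$q_Z^*(t,x)=E\{ZR(t)e^{xW(t)}\},\qquad H^*=p_{U(0)}q_1^*-p_1q_{U(0)}^*,$$
and let $\Psi(x)=M^{-1}\sum_aH^*(V_a,x)$.

Estimate $p_Z$ by (4) on one half of the main sample. Write $\mathbb P'$ for the average over the other half and $\mathbb P_a$ for the average over the subjects called at $V_a$. Set
$$\hat q_Z^*(V_a,x)=\mathbb P'\{ZR(V_a)e^{xW(0)}\}+\mathbb P_a\big[ZR(V_a)\{e^{xW(V_a)}-e^{xW(0)}\}\big]. \tag{8}$$
Substitution gives $\hat\Psi$. Let $\hat\theta$ minimize $|\hat\Psi|$ over $[-L^2,L^2]$.

**Theorem 3.** *Under (C1)–(C3), if $k>m$, then for $1\le N\le n$ and $J\ge2$,*
$$r(n,N,J)\asymp r_0(n,N,J)\asymp\min\Big\{\rho^2,\ \frac1{NJ}+(n^2N)^{-1/3}\Big\}.$$

The lower bounds in Theorems 1–3 use perturbations of a random polynomial model, whose $k$ principal component variances stay bounded away from zero. The class $\mathcal P$ also allows small components. When $k\ge2m$, these limit even the value of continuous monitoring.

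**Theorem 4.** *Assume (C1)–(C3), $k\ge2m$ and $1\le N\le n$. Suppose that, besides the scheduled data, the entire trajectory $X_i$ is observed without error for $N$ subjects chosen in advance. Then*
$$\inf_{\hat\gamma}\sup_{\mathcal P}E(\hat\gamma-\gamma)^2\ge c\,n^{-2s/(2s+1)}N^{-1/(2s+1)}.$$

## 3 ILLUSTRATION FOR THE DESIGN OF A FOLLOW-UP STUDY

Since $n\rho^2\to\infty$, Theorems 2 and 3 show that, along sequences with $n\to\infty$, the minimax risk is $O(1/n)$ exactly under the conditions in Table 1.

**Table 1.** Number of subjects who need an extra visit for root-$n$ estimation.

| Rank and design | Necessary and sufficient |
|---|---|
| $k\le m$, randomized times | $N\gtrsim n/J+n^{1/(2s+1)}$ |
| $k\le m$, nonrandom times | $N\gtrsim n/J+n^{1/(2s)}$ |
| $k>m$, either kind | $N\gtrsim n$ |

Table 2 evaluates the theorems for curves of smoothness $s=2$.

**Table 2.** Order of the minimax mean squared error for $s=2$.

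| $N$ | $J$ | $k\le m$, randomized | $k\le m$, nonrandom | $k>m$ |
|---|---|---|---|---|
| $0$ | any | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $n^{9/10}$ | $2$ | $n^{-9/10}$ | $n^{-9/10}$ | $n^{-9/10}$ |
| $n^{1/2}$ | $n^{1/2}$ | $n^{-1}$ | $n^{-1}$ | $n^{-5/6}$ |
| $n^{1/5}$ | $n^{4/5}$ | $n^{-1}$ | $n^{-24/25}$ | $n^{-4/5}$ |

For bounded $J$, as with the two chemokines of the lung transplant study, all three rates reduce to $\min(\rho^2,1/N)$. Rank and randomization affect the rate only when the panel of biomarkers grows. Further biomarkers cannot improve the rate once $J\gtrsim\min(n/N,\rho^{-2})$ if $k\le m$, or once $J\gtrsim(n/N)^{2/3}$ if $k>m$.

These findings are compatible with the simulations of Li et al., where the precision of $\hat\gamma$ changed little between 4 and 12 knots. Their grid of visits was finer than their grid of knots. Proposition 1 concerns the opposite situation.

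## 4 DISCUSSION

With a fixed schedule, uniform root-$n$ accuracy for the association parameter does not carry over from a fixed spline space to a Hölder class. Off-schedule visits can recover it. The reduced rank assumption matters here, because a rank at most $m$ lets a large panel of biomarkers replace nearly all of those visits.

The lower bounds of Theorems 1–4 hold even when $\mu$, $\lambda$, $G$, the loadings and the error variances are known and measurement continues after the event. They also apply to models with covariates, by taking independent covariates with zero coefficients. The upper bounds are proved without covariates. Our estimators use the constants defining $\mathcal P$ and are meant to establish rates. We have not studied their finite sample behavior, or whether spline maximum likelihood attains the same rates. All risks are worst-case risks, so a faster rate at an individual model is not excluded.

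Two design questions remain open. We have not treated visits chosen in response to a subject's earlier measurements. Nor have we found the exact rate for $k>m$ when a subject may have several extra visits, although Theorem 4 gives a lower bound for $k\ge2m$.

## Appendix

### A.1 Lemmas

Expectations involving a planned measurement refer to its value in (1), whether or not it is observed. We write KL for Kullback–Leibler divergence and TV for total variation distance.

**Lemma 1.** *Let two event times have bounded log-hazards $x(t)$ and $y(t)$ on $[0,1]$, and the same independent censoring. The KL divergence between the censored observations is at most*
$$\tfrac12\exp\{\sup_t\max(x(t),y(t))\}\int_0^1(x-y)^2.$$

**Proof of Lemma 1.** With censoring only at time 1, the divergence is $\int S_x\{e^y-e^x-e^x(y-x)\}$, where $S_x\le1$ is the first survival function. Apply Taylor's theorem. Further independent censoring cannot increase the divergence. ∎

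**Lemma 2.** *Let $Z$ be $1$ or $U(t_l)$. Then $\|p_Z\|_s\le C$, $p_1\ge c$, and $p_{|Z|^j}\le C$ for $j\le4$. For $x$ in a fixed bounded set, $q_Z$, $q_Z^*$ and their $x$-derivatives of any fixed order are uniformly bounded and uniformly Lipschitz in $t$. On that set $q_1,q_1^*\ge c$.*

**Proof of Lemma 2.** Given $\alpha$ and the errors, $R(t)$ has mean $G(t)S(t)$, where $S(t)=\exp(-\int_0^t\lambda e^{\theta\bar X})$. We have $\|\bar X\|_s\le C(1+|\alpha|)$, and all derivatives of $e^{-y}$ are bounded on $[0,\infty)$. The product and chain rules therefore give
$$\|S\|_s+\|\bar X^je^{x\bar X}\|_s\le Ce^{C|\alpha|}$$
for bounded $x$ and fixed $j$. This envelope has moments of all orders. The errors of $W$ contribute only the factor $\exp(|x|^2\sigma^2/2)$. Taking expectations gives the upper bounds. For the lower bounds, restrict to $|\alpha|\le1$. ∎

For a probability measure $\omega$, let $\omega^{\max}(h)$ be the supremum of the masses of closed intervals of length $h$. In the next two lemmas the sample used has size between $cn$ and $n$, and $\chi$ is deterministic with $|\chi|\le C$.

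**Lemma 3.** *Suppose $nh\ge1$, and let $t$ and the support of $\omega$ lie in $[0,1-h]$. Then*
$$\{E|\hat p_{Z,h}(t)-p_Z(t)|^4\}^{1/4}\le C\{h^s+(nh)^{-1/2}\},$$
$$E\Big\{\int\chi(\hat p_{Z,h}-p_Z)\,d\omega\Big\}^2\le C\Big\{h^{2s}+\frac{\omega^{\max}(h)}{nh}\Big\}.$$

**Proof of Lemma 3.** By Lemma 2 and Taylor's theorem, the bias is at most $Ch^s$. A summand in (4) has second moment at most $C/h$ and fourth moment at most $C/h^3$. The centered average thus has fourth moment at most $C\{(nh)^{-2}+(nh)^{-3}\}$, which proves the first bound.

The variable $\int\chi\hat p_{Z,h}\,d\omega$ is an average of copies of $Z\Delta\,\upsilon(\tilde T)$, where
$$\upsilon(y)=\int\chi(t)h^{-1}K\{(y-t)/h\}\,d\omega(t).$$
Since $|\upsilon|\le C\omega^{\max}(h)/h$ and $\int|\upsilon|\le C$, its variance is at most $Cn^{-1}\int\upsilon^2p_{Z^2}\le C\omega^{\max}(h)/(nh)$. ∎

**Lemma 4.** *Let $k\le m$ and $n^{-1/2}\le h\le w_0$, and let $t$ and the support of $\omega$ lie in $I$. Then $\operatorname{Cov}\{\mathbf X\mid R(t)=1\}\succeq cI_k$, and*
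$$E|\hat g_h(t)-g(t)|^2\le C\{h^{2s}+(nh)^{-1}\},$$
$$E\Big\{\int\chi^\top(\hat g_h-g)\,d\omega\Big\}^2\le C\Big\{h^{2s}+\frac{\omega^{\max}(h)}{nh}+\frac1n\Big\}. \tag{A.1}$$

**Proof of Lemma 4.** *Identification.* Put $\kappa_t(x)=\log E\{R(t)e^{x^\top\mathbf X}\}$. Its Hessian is the covariance of $\mathbf X$ when the law of $\alpha$ is tilted by $S(t)e^{x^\top\mathbf X}$. For $x\in\mathcal B$, the tilted density is at least $c$ on the unit ball, so the tilted covariance of $\alpha$ is at least $cI_k$. Condition (C3) then gives $\nabla^2\kappa_t\succeq cI_k$ on $\mathcal B$. Taking $x=0$ proves the first assertion.

The errors of $\mathbf U$ and $\mathbf W$ are independent, so $q_{\mathbf U}/q_1=\beta\nabla\kappa_t(x)$. Since $\theta\bar X(t)=\theta A_0(t)+g(t)^\top\mathbf X$, we also have $p_{\mathbf U}/p_1=\beta\nabla\kappa_t(g(t))$. Hence
$$H(t,x)=\beta\,p_1(t)\,q_1(t,x)\{\nabla\kappa_t(g(t))-\nabla\kappa_t(x)\}.$$
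It follows that $H(t,g(t))=0$, that $|H(t,x)|\ge c|x-g(t)|$ on $\mathcal B$, and that $\dot H=\partial_xH(t,g(t))$ has a bounded inverse.

*Size of the errors.* Suppress $t$ and $h$. Let $\eta$ be the sum of $|\hat p_Z-p_Z|+\|\hat q_Z-q_Z\|_{C^1(\mathcal B)}$ over $Z=1,U(t_1),\dots,U(t_k)$. Each $x$-derivative of $\hat q_Z-q_Z$ up to order $k+1$ is a centered average with fourth moment at most $C/n^2$. The Sobolev embedding $W^{k+1,4}(\mathcal B)\subset C^1(\mathcal B)$ and Lemma 3 give
$$E\eta^4\le C\{h^{4s}+(nh)^{-2}\}. \tag{A.2}$$

*Expansion.* Evaluating at $x=g$, put
$$\Lambda=(\hat p_{\mathbf U}-p_{\mathbf U})q_1-(\hat p_1-p_1)q_{\mathbf U}+p_{\mathbf U}(\hat q_1-q_1)-p_1(\hat q_{\mathbf U}-q_{\mathbf U}).$$
We claim that
$$|\hat g-g|\le C\eta,\qquad |\hat g-g+\dot H^{-1}\Lambda|\le C\eta^2. \tag{A.3}$$
If $\eta$ exceeds a fixed small constant, both bounds hold because $\hat g$ is bounded and $|\Lambda|\le C\eta$.

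Otherwise $\|\hat H-H\|_{C^1(\mathcal B)}\le C\eta$. The map $x\mapsto x-\dot H^{-1}\hat H(x)$ moves $g$ by at most $C\eta$, and its derivative has norm at most $C(|x-g|+\eta)$. It is therefore a contraction of a small fixed ball about $g$ into itself. Thus $\hat H$ has a zero in $\mathcal B$, and so $\hat H(\hat g)=0$. This gives $|H(\hat g)|\le C\eta$ and the first bound. The second follows from
$$0=\hat H(g)+\dot H(\hat g-g)+O(\eta^2),\qquad \hat H(g)=\Lambda+O(\eta^2).$$

The pointwise bound of the lemma follows from (A.2) and (A.3). For (A.1), integrate the second part of (A.3). Lemma 3 handles the terms of $\Lambda$ in $\hat p-p$. The terms in $\hat q-q$ have second moment at most $C/n$. The remainder has second moment at most $C\sup_tE\eta^4\le C(h^{2s}+1/n)$, because $h\ge n^{-1/2}$. ∎

### A.2 Proofs of the Lower Bounds

We use Le Cam's inequality in the following form. Suppose two priors each fix the value of $\gamma$, the two values differ by $\varepsilon$, and the resulting data laws have $\mathrm{TV}\le1/2$. The two Bayes risks of any estimator then sum to at least $\varepsilon^2(1-\mathrm{TV})/2$, so its maximal risk is at least $\varepsilon^2/8$.

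We also use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$. The design has the same law under every model, so it is enough to bound TV conditionally on the design, uniformly in its realization.

**The models.** Set $\mu=0$, $\lambda=G=1$ and $\beta_j=\sigma_j=1$. Let $f^\circ(t)=(1,t,\dots,t^{k-1})^\top$. Write $P_{\gamma,u}$ for the data law with $f=uf^\circ/\gamma$, whose log-hazard is $u(t)f^\circ(t)^\top\alpha$. For large $L$, this model belongs to $\mathcal P$ whenever $1\le\gamma\le2$ and $\|u-1\|_s\le1/2$.

Revealing all $\alpha_i$ and all planned measurements can only increase KL. By Lemma 1 and the formula for normal laws, for $|u|,|u'|\le4$,
$$\mathrm{KL}(P_{1,u},P_{\gamma,u'})\le Cn\int(u-u')^2+CJ\sum\{u(t)-u'(t)/\gamma\}^2. \tag{A.4}$$
The sum runs over all planned visits of all subjects.

**The perturbations.** Fix a smooth $B\ge0$ supported in $(-1,1)$ with $\sum_{a\in\mathbb Z}B(x-a)=1$. For $0<h\le1$, put $B_a(t)=B(t/h-a)$. Bounded overlap of the supports gives
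$$\Big\|\sum_az_aB_a\Big\|_s\le Ch^{-s}\max_a|z_a|.$$
For a finite set $\mathcal T\subset[0,1]$, let
$$\mathcal A=\{a:\operatorname{dist}(ah,\mathcal T)<2h\},\qquad \phi=\phi_{\mathcal T,h}=\sum_{a\in\mathcal A}B_a.$$
Then $0\le\phi\le1$, and $\phi=1$ within distance $h$ of $\mathcal T$. Moreover,
$$|\mathcal A|\le4|\mathcal T|,\qquad \int\phi^2\le4|\mathcal T|h,\qquad \|\phi\|_s\le Ch^{-s}.$$
Hence $P_{1+\varepsilon,1+\varepsilon\phi}$ is a model in $\mathcal P$ if $0<\varepsilon\le ch^s$. By (A.4),
$$\mathrm{KL}(P_{1,1},P_{1+\varepsilon,1+\varepsilon\phi})\le C\varepsilon^2\Big[n|\mathcal T|h+J\sum\{1-\phi(t)\}^2\Big]. \tag{A.5}$$
Below, the constant $c$ in each choice of $\varepsilon$ is taken sufficiently small.

**Proof of Theorem 1, lower bound.** Take $\mathcal T=\mathcal S$ and $h=h_0$. Only extra visits contribute to the sum in (A.5). For any design of size $N\ge0$, the divergence is therefore at most $C\varepsilon^2(\rho^{-2}+NJ)$. The choice $\varepsilon=c(\rho^{-2}+NJ)^{-1/2}\le ch_0^s$ gives, for every rank,
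$$r(n,N,J)\ge c/(\rho^{-2}+NJ). \tag{A.6}$$
Set $N=0$. ∎

**Proof of Proposition 1.** Let $\phi_l$ be the sum of the normalized cubic B-splines that do not vanish at $t_l$. Then $0\le\phi_l\le1$, $\phi_l(t_l)=1$, and $\phi_l$ is supported within $4/q$ of $t_l$. For $q\ge q_0$ it vanishes at the other scheduled times. Define
$$\gamma'=(1+\varepsilon)\gamma,\qquad X'=\frac{X+\varepsilon\sum_lX(t_l)\phi_l}{1+\varepsilon}.$$
This is a model of form (2) with the same knots, and $X'(t_l)=X(t_l)$ for all $l$. The log-hazards differ by $\varepsilon\gamma\sum_lX(t_l)\phi_l$. After revealing the $\alpha_i$, Lemma 1 bounds the divergence by $Cn\varepsilon^2\gamma^2/q$ for $0<\varepsilon\le1$. For large $n$ we may take $\varepsilon|\gamma|=c(q/n)^{1/2}$. ∎

**Proof of Theorem 2, lower bounds.** By (A.4), $\mathrm{KL}(P_{1,1},P_{1+\varepsilon,1+\varepsilon})\le Cn\varepsilon^2$, so $r\ge c/n$. From now on let $\mathcal T$ contain all planned visit times, so that $|\mathcal T|\le m+N\le CN$.

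*Nonrandom designs.* Take $h=(nN)^{-1/(2s+1)}$ and $\varepsilon=ch^s$. The sum in (A.5) vanishes, and the divergence is at most $Cc^2$. Thus $r_0\ge c(nN)^{-2s/(2s+1)}$.

*Randomized designs.* The competing models may no longer depend on $\mathcal T$, so we use priors. Take $h=h_0$. Let the $\xi_a$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and put
$$z_a=1+c_1\rho\,\xi_a,\qquad u=\sum_az_aB_a.$$
Here $c_1\le1/2$ is small enough that $\|u-1\|_s\le1/2$ always. With $\varepsilon=c\rho/\sqrt N$, compare the mixtures $Q_0=E_\xi P_{1,u}$ and $Q_1=E_\xi P_{1+\varepsilon,u}$. Neither prior depends on the design.

Now condition on the design and introduce an intermediate law. Let $z_a'=(1+\varepsilon)z_a$ for $a\in\mathcal A$, and $z_a'=z_a$ otherwise. Put $u'=\sum_az_a'B_a$ and $Q'=E_\xi P_{1+\varepsilon,u'}$. We have $u'/(1+\varepsilon)=u$ on $\mathcal T$, and $|u'-u|\le2\varepsilon\phi$. By (A.4) and convexity,
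$$\mathrm{TV}(Q_0,Q')^2\le Cn\varepsilon^2Nh_0=CN\varepsilon^2/\rho^2.$$

The laws $Q'$ and $Q_1$ are images of the laws of $(z_a')$ and $(z_a)$ under the same Markov kernel. For $a\in\mathcal A$, passing from $z_a$ to $z_a'$ replaces $\xi_a$ by $(1+\varepsilon)\xi_a+\varepsilon/(c_1\rho)$. The square root of the density of $\xi_a$ is Lipschitz on $\mathbb R$ and compactly supported. The squared Hellinger distance for one coordinate is therefore at most $C\varepsilon^2/\rho^2$. Subadditivity over independent coordinates yields
$$\mathrm{TV}(Q',Q_1)^2\le C|\mathcal A|\varepsilon^2/\rho^2\le CN\varepsilon^2/\rho^2.$$
So $\mathrm{TV}(Q_0,Q_1)\le1/2$, and $r\ge c\rho^2/N$.

Combining these bounds with (A.6) and $r_0\ge r$ proves both lower bounds. ∎

**Proof of Theorem 3, lower bound.** Put
$$w=\max\{h_0,(N/n)^{1/3}\},\qquad \phi=\phi_{\mathcal S,w},\qquad \varepsilon=c(nw)^{-1/2}.$$
Since $h_0\le w\le1$, we have $\varepsilon\le cw^s\le cw$. We compare $P_{1,1}$ with $P_{1+\varepsilon,1+\varepsilon\phi}$ one subject at a time. A subject whose visits all lie within $w$ of $\mathcal S$ contributes at most $C\varepsilon^2w$ to the divergence, as in (A.5).

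Consider a subject with an extra visit $V$ farther than $w$ from $\mathcal S$. We hide the change in the trajectory at $V$ by a linear change of the random effects. The polynomial $\Pi(t)=\prod_l(t-t_l)$ has degree $m\le k-1$, and $|\Pi(V)|\ge cw$. Hence there is $\nu\in\mathbb R^k$ with
$$f^\circ(t)^\top\nu=\Pi(t)/\Pi(V),\qquad |\nu|\le C/w.$$
Let
$$\delta=\frac{1+\varepsilon}{1+\varepsilon\phi(V)}-1\in[0,\varepsilon],\qquad \Gamma=I_k+\delta\,\nu f^\circ(V)^\top.$$
Then $\|\Gamma-I_k\|\le C\varepsilon/w\le1/2$, and
$$\frac{1+\varepsilon\phi(t)}{1+\varepsilon}\,f^\circ(t)^\top\Gamma=f^\circ(t)^\top\qquad\text{for }t\in\mathcal S\cup\{V\}. \tag{A.7}$$

Augment the subject's data by the planned measurements and by a vector $y$. Take $y=\alpha$ under the first model and $y=\Gamma^{-1}\alpha$ under the second. The chain rule for KL gives three terms.

- The laws of $y$ have divergence $\frac12\{\operatorname{tr}(\Gamma^\top\Gamma)-k-\log\det(\Gamma^\top\Gamma)\}\le C\varepsilon^2/w^2$.
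- Given $y$, the planned measurements have identical laws, by (A.7).
- Given $y$, the log-hazards are $f^{\circ\top}y$ and $(1+\varepsilon\phi)f^{\circ\top}\Gamma y$. They are bounded by $C|y|$ and differ by at most $C\varepsilon|y|/w$. By Lemma 1 the expected divergence is at most $C\varepsilon^2/w^2$.

The total divergence is thus at most $C\varepsilon^2(nw+N/w^2)\le2C\varepsilon^2nw=2Cc^2$. Therefore
$$r\ge c/(nw)=c\min\{\rho^2,(n^2N)^{-1/3}\}.$$
Combine this with (A.6) and $r_0\ge r$. ∎

**Proof of Theorem 4.** Keep $\mu$, $\lambda$, $G$, $\beta_j$ and $\sigma_j$ as above. Put
$$w=(N/n)^{1/(2s+1)},\qquad \delta=w^s,\qquad \phi=\phi_{\mathcal S,w},\qquad \psi=1-\phi.$$
Let $\varepsilon=c(nw)^{-1/2}=c\delta/\sqrt N$ and $\varepsilon'=\varepsilon/(1+\varepsilon)$. Let $Z_1,Z_2$ be the polynomials of degree less than $m$ whose coefficient vectors are two disjoint $m$-blocks $\alpha^{(1)},\alpha^{(2)}$ of $\alpha$. Compare the models
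$$\gamma=1,\quad X=Z_1+\delta\psi Z_2,\qquad\text{and}\qquad \gamma'=1+\varepsilon,\quad X'=(1-\varepsilon'\psi)Z_1+\delta\psi Z_2.$$
Both trajectories equal $Z_1$ on $\mathcal S$. Since $\|\delta\psi\|_s\le C$, both models belong to $\mathcal P$ for large $L$.

For an unmonitored subject, reveal $\alpha$. The log-hazards differ by $\varepsilon\phi Z_1+\varepsilon\delta\psi Z_2$, so the divergence is at most $C\varepsilon^2(w+\delta^2)\le C\varepsilon^2w$.

For a monitored subject, reveal $(\alpha^{(1)},\alpha^{(2)})$ under the first model and $(\alpha^{(1)},\alpha^{(2)}-\varepsilon'\alpha^{(1)}/\delta)$ under the second. The whole trajectory is the same function of the revealed vector in both models. The laws of that vector have divergence $m\varepsilon'^2/(2\delta^2)$, and the event time adds at most $C\varepsilon^2$.

The total is at most $C\varepsilon^2(nw+N/\delta^2)=2Cc^2$. The risk is therefore at least $c/(nw)$, as claimed. ∎

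### A.3 Proofs of the Upper Bounds

Since $\gamma$ is bounded, we may assume that $n$ is large. Extra visits can be ignored, so Theorem 1 supplies the term $\rho^2$ in Theorems 2 and 3. It also settles the case $N=1$. Halving $N$ changes the rates only by constant factors, so we may assume $2\le N\le n/2$ in those theorems.

**Proof of Theorem 1, upper bound.** Everyone is at risk at time zero, and $(U(0),\bar X(0))$ is Gaussian. Exponential tilting gives
$$\frac{E\{U(0)e^{x\bar X(0)}\}}{Ee^{x\bar X(0)}}=EU(0)+x\,s_0,\qquad s_0=\operatorname{Cov}\{U(0),W(0)\}\ge c. \tag{A.8}$$
At $x=\theta$ the left side is $p_{U(0)}(0)/p_1(0)$. If $|y|\le C$ and $z\ge c$, then
$$|\hat y/\max(\hat z,c)-y/z|\le C(|\hat y-y|+|\hat z-z|).$$
Apply this to both ratios in (5), and use Lemma 3 with $h=h_0$. The result is $E(\tilde\theta-\theta)^2\le C\rho^2$. ∎

**Proof of Theorem 2, upper bounds.** Independence of the two members of a pair, and of the errors, gives
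$$E\{\zeta_a(\mathbf W_a-\mathbf W_a')\mid V_a=t\}=d(t),$$
$$E[\zeta_a\{W_a(t)-W_a'(t)\}\mid V_a=t]=A(t)^\top d(t).$$
The function $A^\top d$ is Lipschitz by Lemma 2. At $t_k$ it equals
$$\beta\{ER(t_k)\}^2\operatorname{Var}\{\bar X(t_k)\mid R(t_k)=1\},$$
which is at least $c$ by Lemma 4, with $c$ independent of $w_0$. Choose $w_0$ and $c_*$ so that $A^\top d\ge c_*$ on $I$. For both designs,
$$D:=E\hat D=\int A^\top d\,d\omega\ge c_*,\qquad E(\hat D-D)^2\le C/N. \tag{A.9}$$

Define the residuals
$$O_a=\zeta_a\big[\tilde g(V_a)^\top(\mathbf W_a-\mathbf W_a')-\theta\{W_a(V_a)-W_a'(V_a)\}\big].$$
Then
$$\hat F-\theta\hat D=\Big\{\frac1M\sum_aO_a-\int d^\top(\tilde g-g)\,d\omega\Big\}+\int d^\top(\hat g_h-g)\,d\omega+\int(\hat d-d)^\top(\hat g_h-\tilde g)\,d\omega.$$

Given the main sample, the first term is a centered average of independent variables. The square bracket in $O_a$ equals $(\tilde g-g)(V_a)^\top(\mathbf X_a-\mathbf X_a')$ plus a conditionally normal error with mean zero and variance at most $C\sigma^2$. By the Cauchy–Schwarz inequality and Gaussian moment bounds,
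$$E(O_a^2\mid V_a,\text{main sample})\le C\{|\tilde g(V_a)-g(V_a)|^2+\sigma^2\}.$$
By Lemma 4, the first term therefore has second moment at most $C(\rho^2+1/J)/N$. The second term is bounded by (A.1). The third has second moment at most $C/n$, because $\hat g_h$ and $\tilde g$ are bounded and $E|\hat d(t)-d(t)|^2\le C/n$.

From (7),
$$\hat\theta-\theta=\frac{\hat F-\theta\hat D}{\hat D_+}+(\tilde\theta-\theta)\frac{\hat D_+-\hat D}{\hat D_+}.$$
Here $0\le\hat D_+-\hat D\le|\hat D-D|$, and $\hat D$ is independent of $\tilde\theta$. By (A.9), the last term has second moment at most $C\rho^2/N$. Altogether,
$$E(\hat\theta-\theta)^2\le C\Big\{\frac1n+\frac1{NJ}+\frac{\rho^2}N+h^{2s}+\frac{\omega^{\max}(h)}{nh}\Big\}.$$

Both bandwidths of Section 2.3 are at least $n^{-1/2}$, as Lemma 4 requires. For the randomized design, $\omega^{\max}(h)\le h/w_0$ and $h^{2s}=1/n$, which gives the first rate.

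For the nonrandom design, $\omega^{\max}(h)\le h/w_0+1/M$. The last two terms are then at most $C\{1/n+(nN)^{-2s/(2s+1)}\}$. Since $\rho^2/N\le(nN)^{-2s/(2s+1)}$, the second rate follows. ∎

**Proof of Theorem 3, upper bound.** We use $w$, $M$ and $h$ from Section 2.4. They satisfy
$$nh\ge c\sqrt n,\qquad h^2\asymp w^2/N\asymp(nw)^{-1}\asymp(n^2N)^{-1/3}. \tag{A.10}$$

*Identification.* Since $q_Z^*(t,\theta)=e^{\theta^2\sigma^2/2}p_Z(t)/\lambda(t)$, we have $H^*(t,\theta)=0$ for all $t$. Hence
$$\frac{H^*(t,x)}{\theta-x}=-\int_0^1\partial_xH^*\{t,\theta+y(x-\theta)\}\,dy.$$
By Lemma 2 this ratio is Lipschitz in $t$, uniformly for $|x|\le L^2$. By (A.8), its value at $t=0$ is $p_1(0)q_1^*(0,x)s_0\ge c$. For small $w_0$ it therefore stays bounded below by a positive constant on $[0,w_0]$. Thus $|\Psi(x)|\ge c|x-\theta|$ and $\Psi(\theta)=0$. The definition of $\hat\theta$ now implies
$$c|\hat\theta-\theta|\le2\sup_{|x|\le L^2}|\hat\Psi(x)-\Psi(x)|. \tag{A.11}$$

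*Estimation error.* The estimator (8) is unbiased and independent of the $\hat p_Z$. Its first average has variance at most $C/n$. Because $\mu$ and $f$ are Lipschitz,
$$\{E|W(V_a)-W(0)|^4\}^{1/4}\le C(w+\sigma).$$
By the mean value theorem and the Cauchy–Schwarz inequality, the second average in (8) has variance at most $C(w^2+\sigma^2)/M$. These second averages are independent across $a$.

Expand each product in $\hat\Psi(x)-\Psi(x)$. Three kinds of terms occur.

1. Terms $M^{-1}\sum_a(\hat p-p)q^*$ have second moment at most $C\{h^2+(nw)^{-1}\}$. This is Lemma 3 with $\omega$ uniform on the grid, for which $\omega^{\max}(h)\le2/M$.
2. Terms $M^{-1}\sum_ap(\hat q^*-q^*)$ have second moment at most $C\{1/n+(w^2+\sigma^2)/M^2\}$.
3. Terms $M^{-1}\sum_a(\hat p-p)(\hat q^*-q^*)$ have second moment at most $C\{h^2+(nh)^{-1}\}/M\le C\{h^2+(nw)^{-1}\}$, by Jensen's inequality and independence.

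In view of (A.10) and $\sigma^2\le C/J$,
$$E|\hat\Psi(x)-\Psi(x)|^2\le C\{(n^2N)^{-1/3}+(NJ)^{-1}\}.$$
The same argument applies to the $x$-derivative, with $We^{xW}$ in place of $e^{xW}$. On a fixed interval, $\sup|u|^2\le C\int(u^2+u'^2)$, so the bound also holds for $E\sup_x|\hat\Psi-\Psi|^2$. Inequality (A.11) completes the proof. The design is nonrandom, so the bound holds for both $r$ and $r_0$. ∎
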